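\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\eps}{\varepsilon}

\title{The Message Complexity of Differential Privacy\\ under Sum-Preserving Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Secure aggregation} lets a server learn the sum of $n$ private inputs while hiding the inputs themselves. Ghazi, Pagh and Velingker formalized this goal in the shuffled model as $(\eps,\delta)$-differential privacy under \emph{sum-preserving changes}, and achieved it with their ``invisibility cloak'' protocol. Later analyses of that protocol bound statistical distance, and need about $\log(1/\delta)/\log n$ messages per user.

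We determine the number of messages that the original notion requires. For constant $\eps\le 1$, polynomial precision and $1\le\ln(1/\delta)\le n/\ln n$, it is
\[
\Theta\left(\frac{\log n}{\log(n/\ln(1/\delta))}\right).
\]
The lower bound holds for every protocol, however long its messages are. The upper bound is attained by the unmodified invisibility cloak. Thus a constant number of messages gives $\delta=\exp(-n^{0.99})$, where earlier bounds call for $n^{0.99}/\log n$ messages, and no constant gives $\delta=\exp(-n^{1-o(1)})$. For the invisibility cloak with its original precision and any fixed number $m\ge5$ of messages, we show that the best possible value of $\ln(1/\delta)$ is $\Theta(n^{1-3/m}\log n)$.
\end{abstract}

\section{Introduction}

We study noiseless summation in the \emph{shuffled model}~\cite{bittau,cheu,erlingsson}. Each of $n$ users holds an integer $x_i\in\{0,\dots,k\}$, which may represent a number in $[0,1]$ rounded to a multiple of $1/k$. All users run the same \emph{encoder} $E$ with private randomness, and each obtains at most $m$ messages. The \emph{analyzer} receives all messages in random order. We call this sequence the \emph{transcript} and write $F_\x$ for its distribution on input $\x=(x_1,\dots,x_n)$. A protocol is \emph{exact} if the analyzer always outputs $\sum_i x_i$.

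Following Ghazi, Pagh and Velingker~\cite{GPV}, a protocol is \emph{$(\eps,\delta)$-differentially private under sum-preserving changes} if
\[
F_\x(S)\le e^\eps F_{\x'}(S)+\delta
\qquad\text{for all events $S$, whenever } \textstyle\sum_i x_i=\sum_i x_i' .
\]
We shorten this to \emph{$(\eps,\delta)$-private}. Note that $\x$ and $\x'$ may differ in every coordinate.

It was shown in~\cite{GPV} that logarithmically many messages suffice. That paper ends by asking how many are necessary, whether $O(\log_n k)$ are enough for its protocol as it stands, and whether $\delta$ can be made zero. Subsequent work~\cite{BBGN,GMPV} treated the first two questions for statistical distance, that is, for $\eps=0$. To our knowledge it has remained unknown how the number of messages must depend on $\delta$ when $\eps$ is a positive constant.

\subsection{Our Results}

We find that a positive $\eps$ changes the dependence on $\delta$ exponentially.

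\begin{restatable}{theorem}{thmmain}\label{thm:main}
Fix $\eps\in(0,1]$. Let $k=n^{\Theta(1)}$ and $1\le\ln(1/\delta)\le n/\ln n$. The least number of messages per user in an exact $(\eps,\delta)$-private protocol is
$\Theta\big(\log n/\log(n/\ln(1/\delta))\big)$.
The invisibility cloak attains this bound with messages of $O(\log n)$ bits.
\end{restatable}

The lower bound behind Theorem~\ref{thm:main} assumes nothing about the length of the messages or the form of the analyzer, and it allows the analyzer to err.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $\eps\le1$ and $K=\min\{k,n\}\ge (Cm)^{6m}$. If an $(\eps,\delta)$-private protocol with at most $m$ messages per user outputs the sum with probability at least $2/3$ on every input, then
\[
\ln(1/\delta)\le Cm^3\, n\,K^{-1/m}.
\]
\end{restatable}

The upper bound is a new analysis of the invisibility cloak, which splits each input into $m$ random summands modulo some $N>nk$ (see Section~\ref{sec:protocol}).

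\begin{restatable}{theorem}{thmupper}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $m\ge3$, $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $L=\ln(N/\delta)$. The invisibility cloak with modulus $N$ and $m$ messages is $(\eps,\delta)$-private if
\[
C^m\left(\frac{NL^m}{n^{m-1}}+\sqrt{\frac{L^m}{n^{m-2}}}+\sqrt{\frac{NL}{n^{m-2}}}\right)\le\eps .
\]
\end{restatable}

For fixed $m$ we determine the exponent of $\delta$ for this protocol up to a constant factor.

\begin{restatable}{theorem}{thmsharp}\label{thm:sharp}
Fix $\eps\in(0,1]$, $m\ge4$ and $1<c<m-2-\frac1{m-1}$. Let $k\ge2$, $N>nk$ and $N=\Theta(n^c)$. The least $\delta$ for which the invisibility cloak is $(\eps,\delta)$-private satisfies
\[
\ln(1/\delta)=\Theta\big(n^{1-(c+1)/m}\log n\big).
\]
\end{restatable}

For example, take the precision $k=10n$ used in~\cite{GPV}, with $N=\Theta(nk)$ and a fixed $m\ge5$. The cloak then has $\ln(1/\delta)=\Theta(n^{1-3/m}\log n)$, and no protocol exceeds $O(n^{1-1/m})$. Finally, a short argument settles the case $\delta=0$ for exact protocols.

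\begin{restatable}{proposition}{proppure}\label{prop:pure}
Let $n\ge2$ and $0\le\eps<\infty$. An exact $(\eps,0)$-private protocol with at most $m$ messages per user exists if and only if $m\ge k$.
\end{restatable}

\subsection{Discussion of Related Work}

\paragraph{Secure Aggregation from Shuffling.}
Sending additive shares anonymously goes back to the split-and-mix protocol of Ishai et al.~\cite{IKOS}. Balle et al.~\cite{BBGN} and Ghazi et al.~\cite{GMPV} showed that $O(1+\log(N/\delta)/\log n)$ shares give statistical distance $\delta$. This was also the best bound we know of for $(\eps,\delta)$-privacy. For exact summation over a finite field, \cite{GMPV} proves that statistical distance $2^{-\sigma}$ requires $\Omega(\sigma/\log(\sigma n))$ messages. That proof uses a distinguisher with a small additive advantage, which a factor $e^\eps$ can absorb. Figure~\ref{fig:comparison} compares these results with ours.

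\begin{figure}[t]
\centering
\def\arraystretch{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Reference} & {\bf Bound} & {\bf Messages per user} & {\bf At $\ell=n^{0.99}$}\\
\hline\hline
Ghazi et al.~\cite{GPV} & upper, $\eps=1$ & $\ell+\log n$ & $n^{0.99}$\\
\hline
Balle et al.~\cite{BBGN}, Ghazi et al.~\cite{GMPV} & upper, $\eps=0$ & $1+\ell/\log n$ & $n^{0.99}/\log n$\\
\hline
Ghazi et al.~\cite{GMPV} (finite fields) & lower, $\eps=0$ & $\ell/\log(\ell n)$ & $n^{0.99}/\log n$\\
\hline
\emph{New} & both, $\eps=1$ & $\log n/\log(n/\ell)$ & $1$\\
\hline
\end{tabular}
\caption{Exact aggregation with $k=n^{\Theta(1)}$ and $\ell=\ln(1/\delta)\le n/\ln n$. Constant factors are omitted.}
\label{fig:comparison}
\end{figure}

\paragraph{Privacy under Single-User Changes.}
When neighboring inputs differ in one coordinate and the sum is noisy, it is known that differential privacy can be cheaper than statistical security: Ghazi et al.~\cite{GKMPS} use $1+\tilde O(\log(1/\delta)/\sqrt n)$ messages in expectation. Pure privacy is also possible in that setting~\cite{GGKMPV,CY,GKM}. Cheu and Yan~\cite{CY} obtain it through a multiplicative relaxation of secure aggregation, with polynomially many messages. Privacy under single-user changes does not by itself protect against changes to all $n$ inputs.

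\paragraph{Techniques.}
Generating functions were used for shuffled-model lower bounds in~\cite{GGKMPV}, for $\delta=0$ and with a loss that depends on the message length. Our lower bound starts from the same idea. It also uses the standard induction for zero-freeness of hard-core partition functions (see Scott and Sokal~\cite{SS}), and Taylor truncation in a zero-free region, as in Barvinok's method~\cite{Barvinok}. In our upper bound, Lemma~\ref{lem:high} is a graded form of the second moment calculations in~\cite{BBGN,GMPV}. The statistic in Lemma~\ref{lem:smooth} is an $n$-user analogue of the smoothness condition in~\cite{GPV}.

\subsection{The Invisibility Cloak and Its Limits}\label{sec:protocol}

On input $x$, the encoder of the invisibility cloak outputs a uniformly random tuple $(y_1,\dots,y_m)\in\Z_N^m$ with $y_1+\dots+y_m=x$. The analyzer adds all messages modulo $N$. The protocol is exact when $N>nk$.

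\paragraph{Privacy Intuition.}
The likelihood ratio of two inputs with the same sum typically differs from $1$ by an inverse polynomial in $n$. Statistical distance pays for these fluctuations. Differential privacy charges them to $\eps$, and $\delta$ pays only for transcripts on which the ratio moves by a constant factor. Roughly speaking, user $i$ contributes to the likelihood a factor proportional to the number of $m$-subsets of the transcript with sum $x_i$. This number is about $n^m/N$, and it must change by a $1/n$ fraction to matter. One way for that to happen is that $t$ messages equal zero, where $t^m\approx n^{m-1}/N$. This has probability $\exp(-\Theta(t\log n))$, and Theorem~\ref{thm:sharp} shows that no other kind of failure is much more likely.

\paragraph{Lower Bound Intuition.}
An arbitrary protocol has no special message like zero, and each particular message may be arbitrarily rare. We therefore draw an independent \emph{reference transcript} and reward the real transcript for overlapping with it. The rewards are inverse conditional probabilities, which cancels the size of the alphabet. Correctness forces a certain degree-$m$ term of the expected reward to distinguish input $0$ from input $1$. Privacy forces that term to be small.

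\section{Analysis}

\paragraph{Overview.}
After three general lemmas we analyze the cloak. We expand its likelihood ratio in characters, bound the terms of high weight by a second moment, and bound the terms of low weight by moments of a single subset count. We then turn to arbitrary protocols, and finish with pure privacy and collusion.

\subsection{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|X\|_p=(\E|X|^p)^{1/p}$, $t_+=\max\{t,0\}$, and $\ind{\cdot}$ for an indicator. For a vector $z$ and an index set $S$, let $z^S=\prod_{j\in S}z_j$. Inequalities between vectors are coordinatewise. The all-zero and all-one inputs are $\zero$ and $\one$. The letter $C$ denotes absolute constants, not always the same.

\paragraph{Protocols.}
Messages come from a countable set $\mathcal Y$. An encoder that sends at most $m$ messages can be padded with blanks to send exactly $m$. Since $n$ is known, each of the padded and unpadded transcripts can be generated from the other, so padding affects neither privacy nor correctness.

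\subsection{Common lemmas}

\begin{lemma}\label{lem:conc}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ mean-zero vectors in a Euclidean space. Suppose that $|\zeta_i|\le b$, $\E|\zeta_i|^2\le V^2$, and $\E\langle a,\zeta_i\rangle^2\le\sigma^2$ for all unit vectors $a$. Then for all $p,\Lambda\ge1$,
\[
\Big\|\,\Big|\frac1n\sum_i\zeta_i\Big|\,\Big\|_p\le e^{2\Lambda}\Big(\frac V{\sqrt n}+\sigma\sqrt{\frac pn}\Big)+\frac{2bp}{\Lambda n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Scale so that $b=1$. Let $Z=|\sum_i\zeta_i|=\sup_{|a|=1}\sum_i\langle a,\zeta_i\rangle$, $\mu=\E Z\le V\sqrt n$ and $v=n\sigma^2+2\mu$. Bousquet's inequality (\cite{Bousquet}; see \cite[Theorem 12.5]{BLM}) states that $\ln\E e^{\lambda(Z-\mu)}\le v(e^\lambda-1-\lambda)$ for all $\lambda\ge0$. For $\lambda=\min\{\Lambda,\sqrt{p/(ve^\Lambda)}\}$ the right side is at most $ve^\Lambda\lambda^2\le p$. Since $t_+^p\le(p/(e\lambda))^pe^{\lambda t}$ for all real $t$,
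\[
\|Z\|_p\le\mu+\frac p\lambda\le\mu+\frac p\Lambda+e^{\Lambda/2}\sigma\sqrt{pn}+\sqrt{2p\mu e^\Lambda}.
\]
The last term is at most $p/\Lambda+\Lambda e^\Lambda\mu/2$. Dividing by $n$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:zerofree}
Consider a finite hypergraph with complex edge weights $w_f$, such that $\sum_{f\ni q}|w_f|2^{|f|-1}\le\frac12$ for every vertex $q$. For a vertex set $V$, let $Z(V)$ be the sum of $\prod_{f\in\mathcal M}w_f$ over all matchings $\mathcal M$ inside $V$, including the empty one. Then $Z(V)\ne0$, and $|Z(V)/Z(V\setminus\{q\})-1|\le\frac12$ for all $q\in V$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:zerofree}]
We use induction on $|V|$, starting from $Z(\emptyset)=1$. We have
\[
Z(V)=Z(V\setminus\{q\})+\sum_{q\in f\subseteq V}w_fZ(V\setminus f).
\]
Removing the other vertices of $f$ one at a time, the induction hypothesis gives $|Z(V\setminus f)|\le2^{|f|-1}|Z(V\setminus\{q\})|$. Both claims follow.
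\end{proof}

\begin{lemma}\label{lem:markov}
Let $g(s_1,\dots,s_m)$ be analytic in a neighborhood of the closed unit polydisc, with $|g|\le1$ on the polydisc. Suppose that $|g|\le\eta$ on $[0,\tau]^m$, where $0<\tau\le\frac12$ and $\tau^d\le\eta$ for an integer $d\ge1$. Then the Taylor coefficient of $s_1\cdots s_m$ in $g$ has modulus at most $(4d^2/\tau)^m\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Fix $s_2,\dots,s_m\in[0,\tau]$. The Taylor coefficients of $g$ in $s_1$ have modulus at most $1$. Hence truncating at degree $d$ changes $g$ by at most $\tau^{d+1}/(1-\tau)\le\eta$ on $[0,\tau]$. By the Markov brothers' inequality~\cite{BE}, a polynomial of degree at most $d$ that is bounded by $2\eta$ on $[0,\tau]$ has derivative bounded by $4d^2\eta/\tau$ there.

So $\partial_1g(0,s_2,\dots,s_m)$ is bounded by $4d^2\eta/\tau$ on $[0,\tau]^{m-1}$. By Cauchy's estimate it is bounded by $1$ on the polydisc. We repeat the argument for the remaining variables.
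\end{proof}

\subsection{Analysis of the Invisibility Cloak}

We prove privacy for a more informative view: an array $y\in\Z_N^{n\times m}$ whose $l$-th column holds the $l$-th messages of all users, with each column shuffled independently. The transcript can be generated from this array. In Lemmas~\ref{lem:smooth}--\ref{lem:privacy}, norms and expectations of functions of $y$ refer to the \emph{uniform} distribution on $\Z_N^{n\times m}$ unless stated otherwise.

Let $\omega$ be a primitive $N$-th root of unity and put $\mu_l(a)=\frac1n\sum_i\omega^{ay_{i,l}}$. The subset count that we use is
\begin{equation}\label{eq:X}
X=\frac N{n^m}\,\#\{(i_1,\dots,i_m):y_{i_1,1}+\dots+y_{i_m,m}=0\}-1=\sum_{a\ne0}\prod_{l=1}^m\mu_l(a).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\max\{1,\ln N\}\le p\le n$, $\rho=p/n$, $\gamma=\max\{\rho,n^{-1/2}\}$ and $\Lambda\ge1$. Then
\[
\|X\|_p\le C^m\Big(N(\rho/\Lambda)^m+e^{2\Lambda}\big(\rho^{m/2}+\sqrt{N\rho}\,\gamma^{m-1}\big)\Big).
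\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Define functions on $\Z_N$ by $g_0(t)=N\ind{t=0}-1$ and $g_l(t)=\frac1n\sum_ig_{l-1}(t+y_{i,l})$. Each has average zero, and $X=g_m(0)$. With $\hat g(a)=\frac1N\sum_tg(t)\omega^{-at}$, put
\[
A_l=\max_t|g_l(t)|,\qquad B_l=\Big(\frac1N\sum_tg_l(t)^2\Big)^{1/2},\qquad D_l=\max_a|\hat g_l(a)|.
\]
Then $A_0\le N$, $B_0\le\sqrt N$ and $D_0=1$. We claim that
\begin{align}
\|D_l\|_p&\le C\sqrt\rho\,\|D_{l-1}\|_p,\label{eq:D}\\
\|B_l\|_p&\le C\big(\gamma\|B_{l-1}\|_p+\sqrt\rho\,\|D_{l-1}\|_p\big),\label{eq:B}\\
\|A_l\|_p&\le C\big((\rho/\Lambda)\|A_{l-1}\|_p+e^{2\Lambda}\sqrt\rho\,\|B_{l-1}\|_p\big).\label{eq:A}
\end{align}
In each case we condition on the first $l-1$ columns, apply Lemma~\ref{lem:conc} to column $l$, and then take the $p$-norm over the earlier columns. A maximum of $N$ variables costs a factor $N^{1/p}\le e$.
\begin{itemize}
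\item For \eqref{eq:D}, use $\hat g_l(a)=\mu_l(a)\hat g_{l-1}(a)$. For $a\neq0$ take $\zeta_i=\omega^{ay_{i,l}}$, with $b=V=\sigma=1$ and with $1$ in place of $\Lambda$.
\item For \eqref{eq:B}, take $\zeta_i=g_{l-1}(\cdot+y_{i,l})$ with the normalized inner product, again with $1$ in place of $\Lambda$. Here $b=V=B_{l-1}$. We may take $\sigma=D_{l-1}$, because $\E\langle f,\zeta_i\rangle^2=\sum_a|\hat f(a)|^2|\hat g_{l-1}(a)|^2$.
\item For \eqref{eq:A}, take $\zeta_i=g_{l-1}(t+y_{i,l})$, with $b=A_{l-1}$ and $V=\sigma=B_{l-1}$.
\end{itemize}
Since $\gamma\le\sqrt\rho$, induction on \eqref{eq:D} and \eqref{eq:B} gives $\|B_l\|_p\le(2C)^l(\sqrt N\gamma^l+\rho^{l/2})$. Unrolling \eqref{eq:A} and using $\rho/\Lambda\le\gamma\le\sqrt\rho$, we get
\[
\|A_m\|_p\le C^mN(\rho/\Lambda)^m+m(2C)^me^{2\Lambda}\big(\sqrt{N\rho}\,\gamma^{m-1}+\rho^{m/2}\big).\qedhere
\]
\end{proof}

We now expand the likelihood ratio. Fix an input $\x$. Let $H$ be the set of arrays whose entries sum to $\sum_ix_i$ modulo $N$, and let $U$ be uniform on $H$. For independent uniform permutations $\pi_1,\dots,\pi_m$ of $[n]$ and $\xi\in\Z_N^n$, put
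\[
z_i=\sum_ly_{\pi_l(i),l}-x_i,\qquad\psi_\xi(y)=\E_\pi\,\omega^{\xi\cdot z}.
\]
The protocol produces the array $y$ with probability $N^{-n(m-1)}\Pr_\pi[z=0]$. Its distribution is therefore supported on $H$, with density $N^{n-1}\Pr_\pi[z=0]=\frac1N\sum_\xi\psi_\xi(y)$ relative to $U$.

On $H$ we have $\sum_iz_i=0$, so $\psi_\xi$ does not change when a constant vector is added to $\xi$. Choose a set $\Xi$ of representatives modulo constant vectors, each having $0$ as a most frequent entry. The density then agrees on $H$ with
\[
R=\sum_{\xi\in\Xi}\psi_\xi ,
\]
which we regard as a function on all arrays. The \emph{weight} of $\xi$ is its number of nonzero entries. Let $R_j$ and $R_{>J}$ be the parts of $R$ of weight $j$ and of weight above $J$. Then $R_0=1$. For $j<n/2$, every vector of weight $j$ lies in $\Xi$, so $R_j$ is real.

\begin{lemma}\label{lem:high}
If $m\ge3$ and $N(2e/n)^{m-2}\le\frac12$, then $\|R_{>J}\|_2^2\le(3/4)^J$ for every integer $J\ge0$.
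\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
By orthogonality of characters in each column, $|\E\psi_\xi\overline{\psi_{\xi'}}|$ is zero unless $\xi'$ is a rearrangement of $\xi$. In that case it equals $W^{-m}$, where $W$ is the number of distinct rearrangements. Hence $\|R_{>J}\|_2^2\le\sum W^{2-m}$, summed over multisets of size $n$ that have weight above $J$ and have $0$ as a most frequent element.

Consider such a multiset of weight $j$, with multiplicities $n_0\ge n_1\ge\dots\ge n_r\ge1$, where $n_0=n-j$. List its elements grouped by value in this order. If the $t$-th element of the list is the $u$-th copy of its value, assign it the factor $t/u$. The product of all factors is $W$. Each zero contributes $1$. The first copy of the $i$-th nonzero value contributes more than $n_0+\dots+n_{i-1}\ge in/(r+1)$. Every other element contributes at least $(n_0+u)/u\ge2$. Since $(r+1)^r/r!=\prod_{i\le r}(1+1/i)^i\le e^r$,
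\[
W\ge(n/e)^r\,2^{j-r}=\big(n/(2e)\big)^r\,2^j.
\]
At most $N^r\binom{j-1}{r-1}$ multisets have given values of $j$ and $r$. Therefore
\[
\|R_{>J}\|_2^2\le\sum_{j>J}2^{-j}\sum_{r=1}^j\binom{j-1}{r-1}2^{-r}=\frac13\sum_{j>J}(3/4)^j=(3/4)^J.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
For $1\le j<n/2$ and even $p\ge2$, we have $\|R_j\|_p\le(2^mn\|X\|_{jp})^j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Given $a\in(\Z_N\setminus\{0\})^{jp}$, throw its entries independently and uniformly into $n$ bins. Let $\phi(a)$ be the probability that the entries in every bin sum to zero. By \eqref{eq:X} and the independence of the columns, $\E X^{jp}=\sum_a\phi(a)^m$.

Now expand $\E R_j^p$. A term is given by $p$ supports of size $j$ and the list $a$ of the $jp$ nonzero entries, which come in $p$ groups of $j$. The term has modulus $\phi'(a)^m$, where $\phi'(a)$ is the probability above conditioned on each group landing in $j$ distinct bins. As $j<n/2$, this condition has probability at least $2^{-jp}$, so $\phi'(a)\le2^{jp}\phi(a)$. Thus $\E R_j^p\le\binom nj^p2^{jpm}\,\E X^{jp}$.
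\end{proof}

\begin{lemma}\label{lem:privacy}
Let $m\ge3$ and $\eps\in(0,1]$, and let $1\le J\le n/4$ be an integer. If $N(2e/n)^{m-2}\le\frac12$ and $2^mn\|X\|_{4J}\le\eps/16$, then the invisibility cloak is $(\eps,6Ne^{-J/7})$-private.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Let $\mathcal B$ be the event that $|R_j|>(\eps/8)^j$ for some $j\in[J]$. For a given $j$ take $p=2\lceil J/j\rceil$, so that $2J\le jp\le4J$. Lemma~\ref{lem:low} gives $\|R_j\|_p\le(\eps/16)^j$. By Markov's inequality, $\Pr[\mathcal B]\le J4^{-J}\le(3/4)^J$. Pointwise,
\[
|R-1|\le\eps/7+|R_{>J}|+\ind{\mathcal B}\,|R_{>0}|.
\]
By Lemma~\ref{lem:high} and Cauchy--Schwarz, the last two terms have total expectation at most $2(3/4)^{J/2}\le2e^{-J/7}$. Passing from the uniform distribution to $U$ increases this by a factor of at most $N$.

Put $\eta=2Ne^{-J/7}$, and let $P$ be the distribution of the array on input $\x$. We have shown that $|P(S)-U(S)|\le\frac\eps7U(S)+\eta$ for all $S$. The same holds, with the same $U$, for the distribution $P'$ on any input with the same sum. Hence
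\[
P(S)\le\frac{1+\eps/7}{1-\eps/7}\big(P'(S)+\eta\big)+\eta\le e^\eps P'(S)+3\eta.\qedhere
\]
\end{proof}

\thmupper*

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $J=\lceil7\ln(6N/\delta)\rceil$ and $p=4J$, so that $\ln N\le p\le84L$. For large enough $C$, the second term of the hypothesis gives $p\le n$, and the third gives $N(2e/n)^{m-2}\le\frac12$. Apply Lemma~\ref{lem:smooth} with $\Lambda=1$. Since $\sqrt N\rho^{m-1/2}\le N\rho^m+\rho^{m-1}\le N\rho^m+\rho^{m/2}$, there is an absolute constant $C_0$ with
\[
n\|X\|_p\le C_0^m\Big(nN\rho^m+n\rho^{m/2}+\sqrt{Np/n^{m-2}}\Big).
\]
For large enough $C$ this is at most $2^{-m}\eps/16$, and Lemma~\ref{lem:privacy} applies.
\end{proof}

\thmsharp*

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\rho_0=n^{-(c+1)/m}$. Both $n\rho_0$ and $N\rho_0$ grow as positive powers of $n$.

For the privacy guarantee, take $J=\lceil\alpha n\rho_0\ln n\rceil$, $p=4J$ and $\Lambda=\lambda\ln n$, with constants $\alpha,\lambda>0$ to be chosen. Lemma~\ref{lem:smooth} gives
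\[
n\|X\|_p\le O\big((\alpha/\lambda)^m\big)+n^{2\lambda+o(1)}\Big(n^{(1-c)/2}+(N\rho_0)^{-1/2}+n^{(3+c-m-(c+1)/m)/2}\Big).
\]
All three terms in the last bracket decay as powers of $n$. For the third, this is equivalent to $c<m-2-\frac1{m-1}$. Choose first $\lambda$ and then $\alpha$ small enough. For large $n$, Lemma~\ref{lem:privacy} applies and gives $\ln(1/\delta)\ge J/7-\ln(6N)=\Omega(n\rho_0\log n)$.

For the converse we count zeros. Any $m-1$ shares of an input $x$ are independent and uniform, so for $s>0$,
\begin{equation}\label{eq:zeros}
\E\,(1+sN)^{\#\{l:\,y_l=0\}}=(1+s)^m-s^m+Ns^m\ind{x=0}.
\end{equation}
Let $\x'$ consist of $\lfloor n/2\rfloor$ zeros, $\lfloor n/2\rfloor$ twos, and a one if $n$ is odd. It has the same sum as $\one$. Let $Q$ be the number of zeros in the transcript, $s=(10/(nN))^{1/m}=\Theta(\rho_0)$ and $\theta=1+sN$. By \eqref{eq:zeros}, $\E_{\x'}\theta^Q/\E_\one\theta^Q\to e^5$.

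For large $n$ we have $2\theta\le1+3sN$, so \eqref{eq:zeros} also gives $\E_{\x'}(2\theta)^Q\le\exp(3msn+10\cdot3^m)$. Write this bound as $2^t$, where $t=O(n\rho_0)$. Then $\E_{\x'}[\theta^Q\ind{Q>t}]\le1$. Applying privacy to the bounded function $\theta^Q\ind{Q\le t}$ yields
\[
\E_{\x'}\theta^Q\le e\,\E_\one\theta^Q+\delta\theta^t+1.
\]
Since $\E_\one\theta^Q\ge1$, this forces $\delta\theta^t\ge1$ for large $n$. So $\ln(1/\delta)\le t\ln\theta=O(n\rho_0\log n)$.
\end{proof}

\subsection{Analysis of Arbitrary Protocols}

Fix a protocol as in Theorem~\ref{thm:lower}, padded to $m$ messages per user, and put $M=nm$. Let $\x^*$ have $\lfloor n/K\rfloor$ entries equal to $K$, one entry equal to $r=n\bmod K$, and zeros elsewhere. It has the same sum as $\one$, and it differs from $\zero$ in at most $2n/K$ places. We only use input values in $I=\{0,1,r,K\}$.

Let $Y\in\mathcal Y^M$ be a reference sequence, to be chosen below. For $S\subseteq[M]$ and a sequence of messages $y$, let $\emb(S,y)$ count the injections $\iota$ from $S$ to the positions of $y$ such that $y_{\iota(j)}=Y_j$ for all $j\in S$. For $z\in\mathbb C^M$ define
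\[
T_z(y)=\sum_{S\subseteq[M]}\emb(S,y)\,z^S,\qquad Z_\x(z)=\E_{y\sim F_\x}T_z(y),\qquad c_x(S)=\E\,\emb(S,E(x)).
\]
Here $Y$ is held fixed. Note that $c_x(\emptyset)=1$ and that $c_x(S)=0$ for $|S|>m$. Splitting an injection according to the users who sent its images gives
\begin{equation}\label{eq:Z}
Z_\x(z)=\sum_{S_1,\dots,S_n\text{ disjoint}}\ \prod_{i=1}^nc_{x_i}(S_i)\,z^{S_i}.
\end{equation}
The polynomial that distinguishes input $0$ from input $1$ is
\[
\Delta(z)=\frac12\sum_{|S|=m}\big(c_0(S)-c_1(S)\big)z^S .
\]

\begin{lemma}\label{lem:reference}
Let $\tau>0$ and suppose that $\delta\le e^{-\tau n}/20$. There are $Y\in\mathcal Y^M$ and $u\in(0,\infty)^M$ such that:
\begin{enumerate}
\item[(a)] $\sum_{S\ni j}c_x(S)(2u)^S\le\frac1{2M}$ for all $x\in I$ and $j\in[M]$;
\item[(b)] $|\Delta(z)|\ge\frac16(1400m)^{-m}$ for some $z\in\mathbb C^M$ with $|z_j|\le u_j$ for all $j$;
\item[(c)] $\frac14\le Z_\one(z)/Z_{\x^*}(z)\le4$ whenever $0\le z\le\tau u$.
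\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
Draw $\x$ uniformly from $\{0,1\}^n$ and then $Y\sim F_\x$. Let $\bar F$ be the distribution of $Y$, and put
\[
w_j=\frac1{\bar F(Y_j\mid Y_1,\dots,Y_{j-1})},\qquad v_j=\frac{w_j}{mM}.
\]
For every $S\subseteq[M]$ and every fixed $a\in\mathcal Y^S$,
\[
\E_Y\big[\ind{Y_S=a}\,w^S\big]=\sum_{Y:\ \bar F(Y)>0,\ Y_S=a}\ \prod_{j\notin S}\bar F(Y_j\mid Y_1,\dots,Y_{j-1})\le1,
\]
as one sees by summing out the coordinates from last to first. Summing over injections, we get $\E_Y[\emb(S,y)w^S]\le\ell^{|S|}$ for every fixed sequence $y$ of length $\ell$. With $\ell=m$ and $\ell=M$ this gives
\begin{equation}\label{eq:averages}
\E_Y\big[c_x(S)v^S\big]\le M^{-|S|},\qquad\E_Y\,T_{\tau v}(y)\le(1+\tau/m)^M\le e^{\tau n}\quad\text{for all }y\in\mathcal Y^M .
\end{equation}

\emph{Choice of $Y$ and $u$.} We impose three conditions on $Y$.

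First, let $d_j=\sum_{x\in I}\sum_{S\ni j}c_x(S)v^S$. By \eqref{eq:averages}, $\E_Y\sum_jd_j\le4(1+1/M)^{M-1}\le4e$. So $\sum_jd_j\le124$ except with probability less than $0.09$.

Second, let $\beta(Y)=\E[(-1)^{\sum_ix_i}\mid Y]$. The analyzer finds the parity of the sum with probability at least $2/3$, so $\E|\beta(Y)|\ge\frac13$. Since $|\beta|\le1$, we have $|\beta(Y)|\ge\frac16$ with probability at least $0.2$.

Third, let $\nu=(F_\one-e^\eps F_{\x^*})_++(F_{\x^*}-e^\eps F_\one)_+$. By privacy, $\nu$ has total mass at most $2\delta$. By \eqref{eq:averages}, $\sum_y\nu(y)T_{\tau v}(y)\le1$ except with probability at most $2\delta e^{\tau n}\le0.1$.

Since $0.09+0.1<0.2$, some $Y$ with $\bar F(Y)>0$ meets all three conditions. Fix it, and set
\[
u_j=\frac{v_j}{4(1+Md_j)} .
\]

\emph{Proof of (a).} We have $2u\le v$, with an extra factor $1/(2(1+Md_j))$ in coordinate $j$. So the sum in (a) is at most $d_j/(2(1+Md_j))\le1/(2M)$.

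\emph{Proof of (b).} The transcript is exchangeable, so the coefficient of $z_1\cdots z_M$ in $Z_\x$ is $M!\,F_\x(Y)$. In \eqref{eq:Z}, only partitions of $[M]$ into $n$ sets of size $m$ contribute to it. Averaging with signs over $\x\in\{0,1\}^n$, we find that the coefficient of $z_1\cdots z_M$ in $\Delta^n$ is
\[
2^{-n}\sum_\x(-1)^{\sum_ix_i}M!\,F_\x(Y)=M!\,\bar F(Y)\beta(Y).
\]
The chain rule gives $\prod_jw_j=1/\bar F(Y)$, and the AM--GM inequality gives $\prod_j(1+Md_j)\le125^M$. By Cauchy's estimate,
\[
\max_{|z_j|\le u_j}|\Delta(z)|^n\ge M!\,\bar F(Y)\,|\beta(Y)|\prod_ju_j\ge\frac{M!}{6\,(500mM)^M}\ge\frac16(1400m)^{-M}.
\]
Taking $n$-th roots proves (b).

\emph{Proof of (c).} For $0\le z\le\tau u$ we have $1\le T_z\le T_{\tau v}$ pointwise. Since $F_\one\le e^\eps F_{\x^*}+\nu$, we get $Z_\one(z)\le eZ_{\x^*}(z)+1\le4Z_{\x^*}(z)$. The reverse inequality is symmetric.
\end{proof}

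Part (b) concerns a complex point, whereas privacy only gives information at small nonnegative points. The next lemma connects the two.

\begin{lemma}\label{lem:tau}
If $0<\tau\le\min\{\frac12,K^{-1/(2m)}\}$ and $\delta\le e^{-\tau n}/20$, then $\tau<5\cdot10^6\,m^3K^{-1/m}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
Take $Y$ and $u$ from Lemma~\ref{lem:reference}.

\emph{Step 1: $Z_\x$ has no zeros.} Let $\x\in I^n$ and $|z_j|\le u_j$ for all $j$. The sum \eqref{eq:Z} runs over matchings in a hypergraph whose vertices are the $n$ users and the $M$ positions. For each user $i$ and nonempty $S$, it has an edge $\{i\}\cup S$ of weight $c_{x_i}(S)z^S$. By (a), the sum in the hypothesis of Lemma~\ref{lem:zerofree} is at most $n/(2M)$ at a position and at most $M/(2M)$ at a user.

So $Z_\x(z)\ne0$, and adding a user multiplies the modulus by a factor in $[\frac12,\frac32]$. Without users the sum is $1$. Hence $|Z_\x(z)|\le(3/2)^n$, and changing one input within $I$ changes $|Z_\x(z)|$ by a factor of at most $3$. Together with (c), this gives
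\begin{equation}\label{eq:close}
|\ln Z_\one(z)-\ln Z_\zero(z)|\le\ln4+\frac{2n}K\ln3\le\frac{4n}K\qquad\text{for }0\le z\le\tau u.
\end{equation}

\emph{Step 2: a nonnegative point.} For a coloring $\kappa:[M]\to[m]$, let $\Delta_\kappa$ consist of the terms of $\Delta$ in which $S$ has one element of each color. A uniformly random coloring keeps each term with probability $m!/m^m\ge e^{-m}$. So at the point $z$ from (b), some $\kappa$ has $|\Delta_\kappa(z)|\ge e^{-m}|\Delta(z)|$.

The polynomial $\Delta_\kappa$ is linear in the variables of each color class. Within each class, split $z$ into the positive and negative parts of its real and imaginary parts. This writes $\Delta_\kappa(z)$ as a sum of $4^m$ values of $\Delta_\kappa$ at points between $0$ and $u$, with coefficients of modulus $1$. Hence there is $h$ with
\begin{equation}\label{eq:large}
0\le h\le u,\qquad|\Delta_\kappa(h)|\ge\tfrac16(16000m)^{-m}.
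\end{equation}

\emph{Step 3: extracting a coefficient.} For $s\in\mathbb C^m$ let $z(s)_j=s_{\kappa(j)}h_j$. By Step 1, the polynomials $Z_\zero(z(s))$ and $Z_\one(z(s))$ have no zeros in a polydisc of radius slightly above $1$. They therefore have analytic $n$-th roots there with value $1$ at the origin, and these roots are positive on $[0,1]^m$. Put
\[
g(s)=\tfrac13\Big(Z_\zero(z(s))^{1/n}-Z_\one(z(s))^{1/n}\Big).
\]
Both roots have modulus at most $3/2$ on the unit polydisc, so $|g|\le1$ there. By \eqref{eq:close}, $|g|\le\frac13\cdot\frac32\cdot\frac4K=\frac2K$ on $[0,\tau]^m$.

To find the coefficient of $s_1\cdots s_m$ in $g$, we work with power series modulo $(s_1^2,\dots,s_m^2)$. A product in which two of the sets $S_i$ intersect vanishes in this ring, so the disjointness condition in \eqref{eq:Z} can be dropped. Thus for $x\in\{0,1\}$,
\[
Z_{(x,\dots,x)}(z(s))\equiv\Big(\sum_Sc_x(S)\,z(s)^S\Big)^n.
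\]
In this ring, an element with constant term $1$ has a unique $n$-th root with constant term $1$. So the coefficient of $s_1\cdots s_m$ in $g$ is $\frac23\Delta_\kappa(h)$.

Apply Lemma~\ref{lem:markov} with $\eta=2/K$ and $d=2m$. With \eqref{eq:large}, it gives
\[
\tfrac19(16000m)^{-m}\le\Big(\frac{16m^2}\tau\Big)^m\frac2K.
\]
Therefore $\tau\le18\cdot256000\,m^3K^{-1/m}$.
\end{proof}

\thmlower*

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C=10^7$ and $\tau=5\cdot10^6\,m^3K^{-1/m}$. The assumption on $K$ gives $\tau\le K^{-1/(2m)}\le\frac12$. By Lemma~\ref{lem:tau} we must have $\delta>e^{-\tau n}/20$. Since $K\le n$, we have $\tau n\ge3$, and so $\ln(1/\delta)<\tau n+3\le2\tau n$.
\end{proof}

\thmmain*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $G=n/\ln(1/\delta)$, so that $\ln n\le G\le n$, and let $n$ be large.

For the upper bound, take $N>nk$ with $N=O(nk)$. In Theorem~\ref{thm:upper} we have $L/n=1/G+O(\log n/n)$, so $C^2L/n\le G^{-1/2}$. Each of the three terms in the bracket is at most $nN(L/n)^{m/2}$. The hypothesis therefore holds once $m\ge3$ and $3nNG^{-m/4}\le\eps$, which is true for some $m=O(\log n/\log G)$.

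For the lower bound, note that $K=n^{\Omega(1)}$. If $K<(Cm)^{6m}$, then $m=\Omega(\log n/\log\log n)=\Omega(\log n/\log G)$. Otherwise $m\le\ln n\le G$, and Theorem~\ref{thm:lower} gives $K^{1/m}\le Cm^3G\le CG^4$. Again $m=\Omega(\log n/\log G)$.
\end{proof}

\subsection{Analysis of Pure Privacy}

\proppure*

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
If $m\ge k$, use the folklore unary protocol in which user $i$ sends $x_i$ identical messages. Its transcript depends only on the sum.

Conversely, number the possible messages $1,2,\dots$ and give message $y$ the weight $(nm+1)^y$. Distinct multisets of at most $nm$ messages then have distinct total weights. Let $a_x$ be the vector of message counts of the lightest multiset that $E(x)$ outputs with positive probability. The lightest possible transcript on input $\x$ has count vector $\sum_ia_{x_i}$.

When $\delta=0$, inputs with equal sums have the same possible transcripts. Comparing $(x-1,x+1,0,\dots,0)$ with $(x,x,0,\dots,0)$ gives $a_{x-1}+a_{x+1}=2a_x$ for $0<x<k$. Hence $a_k-a_0=k(a_1-a_0)$. Exactness forces $a_1\ne a_0$, since otherwise $\zero$ and $(1,0,\dots,0)$ would share a transcript. So some coordinate of $a_k-a_0$ has absolute value at least $k$. All counts lie in $[0,m]$, and therefore $m\ge k$.
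\end{proof}

\subsection{Resilience Against Colluding Users}

Suppose that all but $n'$ users disclose their inputs and messages to the analyzer. Deleting these messages leaves a run of the cloak on $n'$ users. So Theorem~\ref{thm:upper} applies with $n'$ in place of $n$, for changes that preserve the sum of the remaining inputs. In particular, the bound of Theorem~\ref{thm:main} is unaffected as long as $n'=\Omega(n)$.

\section{Conclusion and Open Problems}

Under sum-preserving changes, and at polynomial precision, the invisibility cloak uses an asymptotically optimal number of messages for all $\delta$ between $e^{-n/\ln n}$ and $1/e$. Its privacy is far stronger than its statistical security suggests.

For fixed $m$ and $k=\Theta(n)$, we do not determine the best exponent over all protocols. The cloak achieves $\ln(1/\delta)=n^{1-3/m+o(1)}$, and our lower bound allows $n^{1-1/m}$. Our bounds also do not match for superpolynomial $k$. Finally, it would be interesting to know how the number of messages grows as $\delta$ falls below $e^{-n/\ln n}$, on its way to the value $k$ at $\delta=0$.

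\end{document}
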